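# On the Exact Sample Complexity of Learning Ising Models Using Greedy Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jalali, Johnson and Ravikumar showed that forward-backward greedy selection recovers a well-conditioned Ising model with $p$ nodes, degree $d$ and couplings of order $d^{-1/2}$ from $O(d^2\log p)$ samples. We determine how far this can be improved. If every edge has strength at least $\alpha$, the worst-case sample complexity of their algorithm is $\Theta(\alpha^{-2}\log p+d/\alpha)$. At their scale of couplings this is $\Theta(d\log p+d^{3/2})$. The second term comes from an explicit high-temperature model in which the bias of the refitted coefficients makes a non-neighbor look like a neighbor. The lower bound holds for all stopping thresholds, even if they depend on the node and on the data. It also applies to best subset selection, to BIC, and to exhaustive search under the full joint likelihood, although the example can be recovered from pairwise correlations with $O(\alpha^{-2}\log p)$ samples.

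## 1 Introduction

The graph of a Markov random field records which variables interact directly. We consider the task of recovering this graph for an Ising model from $n$ independent samples. The model has $p$ nodes, maximum degree $d$, and edges of strength at least $\alpha$.

*Existing approaches: Greedy and Likelihood-Based Selection.* Neighborhood methods regress each variable on the others. Ravikumar, Wainwright and Lafferty [14] analyzed $\ell_1$-regularized logistic regression, and Barber and Drton [2] analyzed an extended BIC. Both assume $n\gtrsim d^3\log p$. Jalali, Johnson and Ravikumar [7] applied Zhang's forward-backward algorithm [19] to the conditional likelihood. Their conditions amount to $n\gtrsim d\alpha^{-2}\log p$, which is $d^2\log p$ when $\alpha\asymp d^{-1/2}$.

There are reasons to expect that the extra factor $d$ can be removed. The simulations in [7] are plotted against $n/(d\log p)$. For least squares the factor is absent [19]. Liu, Fujimaki and Ye [12] remove it for general losses, on the assumption that the best sparse fit has the true support and a gradient about as small as the gradient at the true parameter.

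Other algorithms have guarantees that are exponential in the $\ell_1$ norm of a node's couplings [9, 18], which can be of order $\sqrt d$ here. Random couplings at this scale are treated in [4, 6]. Information-theoretic lower bounds appear in [15], and ill-conditioned Gaussian counterexamples to greedy selection in [8]. *Question: On well-conditioned Ising models, does greedy selection attain the information-theoretic bound $\alpha^{-2}\log p$?*

*High-dimensional Likelihood; Second-Order Bias.* A maximum likelihood estimate of $d$ parameters can have a bias of order $d/n$ in a fixed direction. This is classical [5, 13], and Sur and Candès [16] describe the resulting inflation of logistic coefficients for Gaussian designs. The closest result is the finite-sample expansion of Lin, Su, Mou, Ding and Wainwright [11], which assumes that $n$ exceeds $d^{3/2}$ by logarithmic factors. A lower bound for graph selection needs an expansion below that range. It must also hold for every subset of the true neighbors at once, since the algorithm chooses its subset from the data.

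*Our Contributions.* We prove such an expansion on an explicit model and answer the question negatively. Theorem 1 shows that order $d/\alpha$ samples are necessary, however the thresholds are tuned. Searching the likelihood exhaustively does not help. On this model both assumptions of [12] mentioned above fail. Theorem 2 gives a matching upper bound, which improves the guarantee of [7] from $d^2\log p$ to $d\log p+d^{3/2}$. Together they determine the sample complexity up to constants (Corollary 1).

## 2 Review, Setup and Notation

### 2.1 Ising Models

We consider zero-field models on $\{-1,1\}^p$ with edge set $E^*$:
$$\mathbb P(X=x)\propto\exp\Big\{\sum_{\{r,t\}\in E^*}\theta^*_{rt}x_rx_t\Big\}.$$
Write $\|\cdot\|$ for the Euclidean and operator norms. Let $\mathcal M_K(p,d,\alpha)$ be the class of models with degree at most $d$, with $|\theta^*_{rt}|\ge\alpha$ on every edge, and with
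$$\sum_t(\theta^*_{rt})^2\le K^2,\qquad \mathbb E\langle u,X\rangle^2\ge K^{-2}\|u\|^2,\qquad \mathbb Ee^{\langle u,X\rangle}\le e^{K^2\|u\|^2/2}\tag{1}$$
for all $r$ and $u$. We assume $\alpha\le K/\sqrt d$, as is forced if some node has degree $d$.

Conditions of this kind underlie the restricted strong convexity bounds invoked in the proof of [7, Theorem 2]. Without them the sample complexity can be superpolynomial in $d$ [15].

### 2.2 Greedy Graphical Model Selection

Fix a node $r$. Let $y=X_r$, let $x$ collect the other variables, and let $\theta^*$ be the vector of couplings at $r$, with support $S$. Then $\mathbb E[y\mid x]=\tanh\langle\theta^*,x\rangle$. With $\mathbb P_n$ denoting the sample mean, the negative conditional log-likelihood is, up to an additive constant,
$$\mathcal L(\theta)=\mathbb P_n\big[\log\cosh\langle\theta,x\rangle-y\langle\theta,x\rangle\big].$$
Note that $\mathcal L(0)=0$ and $\mathcal L\ge-\log2$. Let $\theta^T$ minimize $\mathcal L$ among vectors supported on $T$.

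The *gain* of $j\notin T$ is $\mathcal L(\theta^T)-\inf_a\mathcal L(\theta^T+ae_j)$. The *cost* of $j\in T$ is $\mathcal L(\theta^T-\theta^T_je_j)-\mathcal L(\theta^T)$. Since $\partial_j^2\mathcal L\le1$,
$$\text{gain}(j)\ge\tfrac12\big(\nabla_j\mathcal L(\theta^T)\big)^2,\qquad \text{cost}(j)\le\tfrac12(\theta^T_j)^2.\tag{2}$$

**Algorithm 1** ([7], with gains recorded as in [19]). The inputs are a threshold $\epsilon>0$ and a fixed $\nu\in(0,1)$. At each node, start with $T=\emptyset$ and an empty stack, and repeat:

1. *Forward step.* If no gain exceeds $\epsilon$, return $T$. Otherwise add a variable of largest gain, push this gain on the stack, and refit.
2. *Backward step.* While some cost is at most $\nu$ times the top of the stack, remove a variable of least cost, pop the stack, and refit.

The estimate $\widehat E$ contains an edge if either endpoint selects the other (the OR rule). A run in which a required fit does not exist counts as a failure.

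Call $T$ *$\epsilon$-stable* if all gains are at most $\epsilon$ and all costs exceed $\nu\epsilon$. Every returned set is $\epsilon$-stable. By (2), stability implies
$$\|\nabla\mathcal L(\theta^T)\|_\infty\le\sqrt{2\epsilon},\qquad |\theta_j^T|>\sqrt{2\nu\epsilon}\quad(j\in T).\tag{3}$$

Constants $c,C$ depend only on $K$ and $\nu$ and may change from line to line. We use the standard Hoeffding, Bernstein, net, sample covariance and VC bounds from [17].

## 3 Lower Bound for Greedy and Likelihood-Based Selection

Fix a sufficiently small absolute constant $\beta>0$. For $0<\alpha\le\beta/\sqrt d$ and $p\ge2d+4$, define the *twin model* as follows.

- Two hubs $r,r'$ are each joined to all nodes of a set $\Lambda$ of $d$ *leaves*, with coupling $\beta/\sqrt d$. The hubs are not joined to each other.
- A second copy of this graph has hubs $\bar r,\bar r'$.
- A *bridge* of weight $\alpha$ joins $r$ and $\bar r$. All remaining nodes are isolated.

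Each copy is the graph $K_{2,d}$, which Bento and Montanari [3] used to show that many weak paths can imitate an edge. We use a different feature of it. Given the leaves, $X_{r'}$ is an independent replicate of $X_r$. It therefore carries information about the true regression function, and can correct part of the bias of a fitted one.

**Theorem 1 (Lower Bound).** *There is $c_0=c_0(\nu)>0$ with the following property. Along any sequence of twin models with $d\to\infty$, $n/d\to\infty$ and $n/d^2\to0$, the statements below hold with probability tending to one. In (b)–(d), assume also that $n\le c_0d/\alpha$.*

**(a) False Inclusions:** *For every $\epsilon\le c_0d^2/n^2$, every $\epsilon$-stable set at $r'$ contains a non-neighbor of $r'$.*

**(b) No Valid Thresholds:** *For every choice of thresholds, one per node, $\widehat E\ne E^*$.*

**(c) Best Subset Fails:** *At node $r$, the set $\Lambda\cup\{r'\}$ has a larger maximized conditional likelihood than the true neighborhood $\Lambda\cup\{\bar r\}$.*

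**(d) Joint Likelihood Fails:** *The graph obtained by replacing the bridge with the edge $\{r,r'\}$ has a larger maximized joint likelihood than the true graph.*

*Proof.* The proof rests on four lemmas, stated in Section 3.1. Lemmas 1 and 2 show that the loss is strongly convex where we need it. Lemma 3 compares the twin with the bridge after any set of leaves has been fitted. Lemma 4 is its counterpart for the joint likelihood.

Work at node $r$. Put $\delta=\sqrt{d/n}$ and $\theta^\circ=(\beta/\sqrt d)\mathbf 1_\Lambda$. For $T\subseteq\Lambda$ define
$$s_T=-\nabla_{r'}\mathcal L(\theta^T),\qquad \bar s_T=-\nabla_{\bar r}\mathcal L(\theta^T),\qquad \eta_T=\|\theta^T-\theta^\circ\|^2+\delta^2.$$
If $n\le c_0d/\alpha$, then $\alpha\le c_0\eta_T$. Lemma 3 then gives, for all $T\subseteq\Lambda$ at once,
$$s_T\ge c_1\eta_T,\qquad|\bar s_T|\le3c_0\eta_T.\tag{4}$$
The first inequality does not need the bound $n\le c_0d/\alpha$.

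(a) The law of the first copy is symmetric in $r$ and $r'$. So the first inequality of (4) also holds for the regression at $r'$, with $r$ as the twin. By (2), the gain of $r$ is at least $c_1^2\delta^4/2$ at every $T\subseteq\Lambda$. If $c_0<c_1^2/2$, no such $T$ is stable.

(b) Suppose that $T'=T\cup\{\bar r\}$ is $\epsilon$-stable at $r$, for some $T\subseteq\Lambda$ and some $\epsilon$. Strong convexity gives $\|\theta^{T'}-\theta^T\|\le|\bar s_T|/\kappa$. Since $\tanh$ is 1-Lipschitz, Lemma 1(i) yields
$$|\theta^{T'}_{\bar r}|\le|\bar s_T|/\kappa,\qquad|\nabla_{r'}\mathcal L(\theta^{T'})|\ge s_T-C|\bar s_T|.$$
By (3), $|\bar s_T|/\kappa>\sqrt\nu\,(s_T-C|\bar s_T|)$. For small $c_0$ this contradicts (4).

Thus every stable set at $r$ that contains $\bar r$ also contains a non-neighbor of $r$. The same holds with $r$ and $\bar r$ exchanged. Hence $\widehat E$ either misses the bridge or contains a false edge.

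(c) Start from $\theta^\Lambda$. Adding $r'$ lowers the loss by at least $s_\Lambda^2/2$. By strong convexity, adding $\bar r$ and refitting lowers it by at most $\bar s_\Lambda^2/(2\kappa)$. For small $c_0$, the first quantity is larger by (4).

(d) Let $\zeta=X_rX_{\bar r}$. Joining two independent zero-field models by an edge of weight $a$ multiplies their density by $e^{a\zeta}/\cosh a$. So the bridge contributes
$$\sup_a\{a\,\mathbb P_n\zeta-\log\cosh a\}\le(\mathbb P_n\zeta)^2\le\big(\alpha+O_P(n^{-1/2})\big)^2\le4c_0^2\delta^4$$
to the maximized log-likelihood per sample. The first step bounds a binary Kullback–Leibler divergence by the $\chi^2$ divergence. The last uses $n^{-1/2}=o(\delta^2)$. By Lemma 4, the edge $\{r,r'\}$ contributes at least $c_2\delta^4$, which is larger for small $c_0$. ∎

### 3.1 Lemmas for Theorem 1

The proofs are in Appendix A. Lemmas 3 and 4 concern the sequences in Theorem 1 and do not assume $n\le c_0d/\alpha$.

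**Lemma 1 (Curvature).** *Under (1) there are constants $\kappa\in(0,1]$ and $R\ge K$, depending only on $K$, as follows. Fix a node and a set $U\supseteq S$ with $|U|\le cn$. With probability at least $1-Ce^{-cn}$:*

*(i) $\mathbb P_n[x_Ux_U^\top]\preceq CI$;*

*(ii) $\mathcal L$ is $\kappa$-strongly convex on $B_U=\{\theta\in\mathbb R^U:\|\theta\|\le R\}$;*

*(iii) for every $T\subseteq U$, the fit $\theta^T$ exists, is unique and lies in $B_U$.*

**Lemma 2 (Conditioning).** *For all sufficiently small $\beta$, the twin model belongs to $\mathcal M_3(p,d+1,\alpha)$.*

**Lemma 3 (Twin and Bridge Scores).** *There is an absolute $c_1>0$ such that, with probability tending to one, $s_T\ge c_1\eta_T$ for all $T\subseteq\Lambda$. Also $|\bar s_T|\le2\alpha+o_P(1)\eta_T$, uniformly in $T$. At the full set of leaves,*
$$s_\Lambda=(b+o_P(1))\frac dn,\qquad b=\min_{a\in\mathbb R}\mathbb E\big(\tanh(\beta G)-aG\big)^2>0,\quad G\sim N(0,1).$$

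**Lemma 4 (Joint Likelihood Gain).** *There is an absolute $c_2>0$ such that, with probability tending to one, adding $\{r,r'\}$ to the first copy raises its maximized log-likelihood per sample by at least $c_2\delta^4$.*

***Remarks.*** The competitors in (c) and (d) have the same size as the truth. Hence no criterion that adds a penalty on model size to the conditional or joint likelihood is optimized by the truth. This covers AIC, BIC and the extended BIC, even when the true size is known.

The example itself is easy to learn, also with unknown labels. For large $d$, estimate all correlations to within $c\alpha$, which takes $O(\alpha^{-2}\log p)$ samples. The two pairs of twins are the only pairs with correlation of constant order. The leaves of a pair are the non-hubs whose correlation with it exceeds $\beta/(2\sqrt d)$. Among the four hub pairs that cross between the copies, the bridge has correlation $\tanh\alpha$ and the others at most $\beta^2\tanh\alpha$.

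The AND rule meets the same $d^{3/2}$ barrier. Take a single copy, so that $p=d+2$. Some coefficient of $\theta^\Lambda$ has magnitude at most $R/\sqrt d$. By (3) and Lemma 3, $\Lambda$ is stable at neither hub when $d\ll n\le cd^{3/2}$. So if both hubs select all the leaves, they also select each other.

## 4 Matching Upper Bound for Ising Models

We now show that the obstruction in Theorem 1 is the only one beyond ordinary sampling noise.

**Theorem 2 (Sparsistency).** *Suppose the model lies in $\mathcal M_K(p,d,\alpha)$ and*
$$C\Big(\frac{\log p}n+\frac{d^2}{n^2}\Big)\le\epsilon\le c\alpha^2.\tag{5}$$
*Then, with probability at least $1-1/p$:*

**(a) Greedy Selection:** *Algorithm 1 returns the true neighborhood at every node.*

**(b) Exhaustive Selection:** *At every node, $S$ uniquely minimizes $\mathcal L(\theta^T)+\epsilon|T|$ over $|T|\le d$.*

*Proof.* As in [12, 19], we compare the iterates with the fit $\theta^S$ on the true support. The stopping size argument follows [7, 12]. The new ingredient is Lemma 5 below.

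Let $k=\lceil64d/(\nu\kappa^2)\rceil$. Condition (5) implies $n\ge Cd\log p$. By a union bound, we may assume that at every node Lemma 1 holds for all $U\supseteq S$ with $|U\setminus S|\le k+1$, and that Lemma 5 holds. With suitable constants in (5), the latter gives
$$\tau:=\|\nabla\mathcal L(\theta^S)\|_\infty\le\frac\kappa4\sqrt{2\nu\epsilon},\qquad|\theta_j^S|\ge\frac\alpha2>\frac{\sqrt{2\epsilon}}\kappa\quad(j\in S).\tag{6}$$

*Stopping Size.* Suppose a forward step of gain $g>\epsilon$ takes a set $T$ of size $k$ to $T'$. By (2), $\|\nabla\mathcal L(\theta^T)\|_\infty\le\sqrt{2g}$. Strong convexity gives
$$\kappa\|\theta^{T'}-\theta^T\|\le\sqrt{2g},\qquad\kappa\|\theta^T-\theta^S\|\le\sqrt{2gd}+\tau\sqrt k.$$
By (6) and the choice of $k$, it follows that $\|\theta^{T'}-\theta^S\|^2\le g\nu k/2$.

If no variable were now removed, every coefficient on $T'$ would exceed $\sqrt{2\nu g}$ in magnitude. At least $k/2$ of these lie outside $S$, so $\|\theta^{T'}-\theta^S\|^2>g\nu k$, a contradiction. Hence the active set never has more than $k+1$ elements.

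The loss plus $\nu$ times the sum of the stack falls by at least $(1-\nu)\epsilon$ in a forward step and does not rise in a backward step. It is bounded below, so the algorithm stops.

(a) Let $T$ be the output, and put $M=S\setminus T$ and $F=T\setminus S$. Strong convexity and (3) give
$$\kappa\Big(\sum_{j\in M}(\theta_j^S)^2+\sum_{j\in F}(\theta_j^T)^2\Big)\le\langle\nabla\mathcal L(\theta^T)-\nabla\mathcal L(\theta^S),\theta^T-\theta^S\rangle\le\sqrt{2\epsilon}\sum_{j\in M}|\theta^S_j|+\tau\sum_{j\in F}|\theta_j^T|.$$
By (3) and (6), each term on the left strictly exceeds the corresponding term on the right. Thus $M=F=\emptyset$.

(b) For any $T$ with $|T|\le d$, in the same notation,
$$\mathcal L(\theta^T)-\mathcal L(\theta^S)\ge\frac\kappa2\sum_{j\in M}(\theta_j^S)^2+\sum_{j\in F}\Big(\frac\kappa2(\theta_j^T)^2-\tau|\theta_j^T|\Big)\ge\frac{\kappa\alpha^2}8|M|-\frac{\tau^2}{2\kappa}|F|.$$
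The claim follows because $\tau^2/(2\kappa)<\epsilon<\kappa\alpha^2/8$. ∎

**Lemma 5 (Fit on the True Support).** *Suppose the model lies in $\mathcal M_K(p,d,\alpha)$ and $n\ge Cd\log p$. At any fixed node, with probability at least $1-p^{-3}$,*
$$\|\theta^S-\theta^*\|_\infty+\|\nabla\mathcal L(\theta^S)\|_\infty\le C\Big(\sqrt{\frac{\log p}n}+\frac dn\Big).$$

The proof is in Appendix B.

Let $n^*(p,d,\alpha)$ be the least $n$ for which some rule for choosing thresholds makes Algorithm 1 succeed with probability at least $3/4$ on every model in $\mathcal M_K(p,d,\alpha)$. The thresholds may depend on $(p,d,\alpha)$, on the node and on the data.

**Corollary 1 (Sample Complexity).** *Fix $K\ge3$ and $\nu\in(0,1)$. Uniformly over $d\ge2$, $p\ge2d+2$ and $0<\alpha\le\beta/\sqrt d$,*
$$n^*(p,d,\alpha)=\Theta\Big(\frac{\log p}{\alpha^2}+\frac d\alpha\Big).$$

*Proof.* Theorem 2 gives the upper bound.

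For the first term of the lower bound we use the single-edge argument of [15]. The $\binom p2$ models with one edge of weight $\alpha$ lie in the class. Each has Kullback–Leibler divergence at most $\alpha^2$ from the uniform law. Fano's inequality gives $\frac34\log\binom p2\le n^*\alpha^2+\log2$, and so $n^*\ge\log p/(2\alpha^2)$.

For the second term, suppose that $n^*\alpha/d\to0$ along some sequence. The first bound then forces $d\alpha\to\infty$. Hence $d\to\infty$ and $n^*/d^2\to0$. Also $n^*/d\ge\log p/(2\beta^2)\to\infty$. Theorem 1(b), applied with $d-1$ leaves, now gives a contradiction. ∎

***Remarks.*** The theory in [7] uses $\epsilon\asymp d\log p/n$, while its simulations use $\epsilon=c\log(np)/n$. For any fixed $c$, Theorem 1(a) shows that the second choice fails throughout $d\ll n\ll d^2/\log(np)$. With that tuning, the quadratic dependence on $d$ is necessary up to logarithms. The exponent $3/2$ is reached by adding $d^2/n^2$ to the threshold.

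The term $d/\alpha$ dominates only when $d\alpha\gg\log p$. Its constant in our example is small, so the effect would not be visible at the degrees simulated in [7]. Our lower bounds concern uncorrected likelihoods, and we claim nothing about other losses or bias-corrected procedures.

## References

1. R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory*, 2002.
2. R. F. Barber and M. Drton. High-dimensional Ising model selection with Bayesian information criteria. *Electron. J. Stat.*, 2015.
3. J. Bento and A. Montanari. On the trade-off between complexity and correlation decay in structural learning algorithms. Preprint, 2011.
4. G. Chandrasekaran and A. Klivans. Learning the Sherrington-Kirkpatrick model even at low temperature. arXiv:2411.11174.
5. G. Cordeiro and P. McCullagh. Bias correction in generalized linear models. *J. R. Stat. Soc. B*, 1991.
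6. J. Gaitonde and E. Mossel. A unified approach to learning Ising models: beyond independence and bounded width. *STOC*, 2024.
7. A. Jalali, C. Johnson and P. Ravikumar. On learning discrete graphical models using greedy methods. arXiv:1107.3258.
8. J. Kelner, F. Koehler, R. Meka and A. Moitra. Learning some popular Gaussian graphical models without condition number bounds. arXiv:1905.01282.
9. A. Klivans and R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.
10. V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.*, 2015.
11. L. Lin, F. Su, W. Mou, P. Ding and M. Wainwright. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.
12. J. Liu, R. Fujimaki and J. Ye. Forward-backward greedy algorithms for general convex smooth functions over a cardinality constraint. arXiv:1401.0086.
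13. S. Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.*, 1988.
14. P. Ravikumar, M. Wainwright and J. Lafferty. High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. *Ann. Statist.*, 2010.
15. N. Santhanam and M. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Trans. Inf. Theory*, 2012.
16. P. Sur and E. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS*, 2019.
17. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
18. M. Vuffray, S. Misra, A. Lokhov and M. Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. arXiv:1605.07252.
19. T. Zhang. Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Trans. Inf. Theory*, 2011.

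## Appendix A. Auxiliary Lemmas for Theorem 1

**Proof of Lemma 1.** Part (i) is the sample covariance bound for sub-Gaussian vectors.

For (ii) we use the small-ball method [10]. By (1) and the Paley–Zygmund inequality, there are $a,q>0$ with $\mathbb P(|\langle v,x\rangle|\ge a)\ge4q$ for all unit $v$. For $v\in\mathbb R^U$, these events form a class of VC dimension $O(|U|)$. So with probability at least $1-Ce^{-cn}$ they all have empirical frequency at least $2q$.

By (i) and Markov's inequality, if $\theta\in\mathbb R^U$ and $\|\theta\|\le\rho$, then $|\langle\theta,x\rangle|>\rho\sqrt{C/q}$ on at most a fraction $q$ of the sample. Hence, for every $\rho$ and every such $\theta$,
$$v^\top\nabla^2\mathcal L(\theta)v=\mathbb P_n\big[\operatorname{sech}^2\langle\theta,x\rangle\,\langle v,x\rangle^2\big]\ge\kappa_\rho:=qa^2\operatorname{sech}^2\big(\rho\sqrt{C/q}\big).$$

The vector $\nabla_U\mathcal L(\theta^*)$ is a mean of centered sub-Gaussian vectors. So its norm is at most $\kappa_{K+1}/4$ with probability at least $1-Ce^{-cn}$. Then
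$$\mathcal L(\theta^*+D)-\mathcal L(\theta^*)\ge\kappa_{K+1}\|D\|/4$$
for unit $D\in\mathbb R^U$, and by convexity whenever $\|D\|\ge1$. Since $\mathcal L(\theta^*)\ge-\log2$, the set $\{\mathcal L\le0\}\cap\mathbb R^U$ lies in the ball of radius $R=K+1+4/\kappa_{K+1}$. Parts (ii) and (iii) follow with $\kappa=\min(\kappa_R,1)$. ∎

**Proof of Lemma 2.** Consider one copy alone, with hub values $y,y'$. Given the hubs, the leaves are independent with mean $\frac12(y+y')\tanh(2\beta/\sqrt d)$. So $\mathbb E[\langle u,X\rangle\mid y,y']$ is symmetric and bounded by $(2+4\beta^2)^{1/2}\|u\|$. Hoeffding's lemma, applied to the leaves and then to this conditional mean, gives $\mathbb Ee^{\langle u,X\rangle}\le e^{2\|u\|^2}$ for $\beta\le1/2$.

The correlation of the hubs is $\tanh\big(\frac d2\log\cosh(2\beta/\sqrt d)\big)\le\beta^2$. Hub–leaf correlations are at most $2\beta/\sqrt d$, and leaf–leaf correlations are at most $4\beta^2/d$. The covariance is thus within $C\beta$ of $I$ in Frobenius norm, and is at least $I/2$ for small $\beta$.

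Both bounds persist for two independent copies together with isolated nodes. The bridge multiplies the density by $1+X_rX_{\bar r}\tanh\alpha\in[1/2,2]$. So the covariance is at least $I/4$, and by symmetry
$$\mathbb Ee^{\langle u,X\rangle}-1=\mathbb E[\cosh\langle u,X\rangle-1]\le2(e^{2\|u\|^2}-1)\le e^{4\|u\|^2}-1.$$
The conditions on the couplings are immediate. ∎

The next lemma controls Taylor remainders using only $n/d\to\infty$. From here to the end of this appendix, $x=X_\Lambda$.

**Lemma 6 (Uniform Law).** *Let $\Phi(t)=\Phi(X,t)$ satisfy $\Phi(0)=0$ and $|\Phi'(t)|\le C|t|$ for every value of $X$. If $n/d\to\infty$, then*
$$\sup_{\|D\|\le2R}\frac{|(\mathbb P_n-\mathbb E)\Phi(\langle D,x\rangle)|}{\|D\|^2+\delta^2}=o_P(1).$$

*Proof.* Fix $\gamma\in(0,1)$ and a radius $\rho$. For $\|D\|\le\rho$, the variable $\Phi(\langle D,x\rangle)/\rho^2$ has bounded sub-exponential norm. By Bernstein's inequality, the numerator is at most $\gamma\rho^2$ on a $\gamma\rho$-net of this ball, except with probability $2(3/\gamma)^de^{-c\gamma^2n}$.

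We have $|\Phi(t)-\Phi(t')|\le C(|t|+|t'|)|t-t'|$. So Cauchy–Schwarz and Lemma 1(i) give the bound $C\gamma\rho^2$ on the whole ball. Take a union bound over the $O(\log n)$ radii $\rho=2^i\delta\le4R$, $i\ge0$. Since $\gamma$ was arbitrary, the claim follows. ∎

**Proof of Lemma 3.** All error terms below are uniform in $T\subseteq\Lambda$. Inequalities between random quantities hold with probability tending to one.

*Population Identities.* Put $y=X_r$, $y'=X_{r'}$ and $h=\langle\theta^\circ,x\rangle$. Let $\mathbb E_0$ denote expectation for uniform $x$. Summing out the second copy shows that $\zeta=yX_{\bar r}$ is independent of $(x,y,y')$ and has mean $\tanh\alpha$. Given $x$, the variables $y,y'$ are independent with mean $\tanh h$. Relative to the uniform law, $x$ has density $\cosh^2h/Z$, where $Z=\mathbb E_0\cosh^2h\in[1,2]$. Thus, for $w=\operatorname{sech}^2h$ and any function $f$,
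$$\mathbb E[wf(x)]=Z^{-1}\mathbb E_0f(x).\tag{7}$$
Define
$$\lambda=\beta^{-2}\mathbb E_0[h\tanh h],\qquad z=y'-\lambda h,\qquad\xi=y-\tanh h,\qquad\zeta_0=\zeta-\tanh\alpha.$$
Since $h^2-h^4/3\le h\tanh h\le h^2$, we have $1-\beta^2\le\lambda\le1$.

The vector $\mathbb E_0[(\tanh h-\lambda h)x]$ is parallel to $\theta^\circ$ by symmetry, and orthogonal to it by the choice of $\lambda$. It therefore vanishes, and (7) gives $\mathbb E[zwx]=0$. Also, by the central limit theorem and uniform integrability,
$$b_d:=\mathbb E_0[(\tanh h-\lambda h)\tanh h]=\mathbb E_0(\tanh h-\lambda h)^2\to b.$$

*Linear Statistics.* Let
$$V=\mathbb P_n[\xi x],\qquad V_1=\mathbb P_n[zwx],\qquad V_2=\mathbb P_n[\zeta_0ywx].$$
Each has the form $W=\mathbb P_n[ax]$ with $|a|\le2$ and $\mathbb E[ax]=0$. For two such vectors,
$$\langle W,W'\rangle=\delta^2\,\mathbb P_n[aa']+n^{-2}\sum_{i\ne k}a_ia_k'\langle x^{(i)},x^{(k)}\rangle.$$
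Terms of the last sum with different index sets are uncorrelated, and $\mathbb E\langle x^{(1)},x^{(2)}\rangle^2\le Cd$. So the last term is $O_P(\sqrt d/n)=o_P(\delta^2)$. Now $\mathbb E\xi^2=1/Z$ and $\mathbb E[\xi zw]=\mathbb E[\xi\zeta_0yw]=0$. Hence
$$\|W\|\le3\delta,\qquad\|V\|^2=\delta^2/Z+o_P(\delta^2),\qquad\langle V_i,V\rangle=o_P(\delta^2)\quad(i=1,2).\tag{8}$$
Moreover $\mathbb E\|W\|_4^4\le Cd/n^2$. So, uniformly over $M\subseteq\Lambda$,
$$\|W_M\|^2\le\sqrt{|M|}\,\|W\|_4^2=O_P(\delta^2)\sqrt{|M|/d}.\tag{9}$$

*Size of the Error.* Put $D=\theta^T-\theta^\circ$, $M=\Lambda\setminus T$ and $\mu=\|\theta^\circ_M\|=\beta\sqrt{|M|/d}$. Note that $\mu\le\|D\|$. We have $\nabla_\Lambda\mathcal L(\theta^\circ)=-V$ and $\mathcal L(\theta^T)\le\mathcal L(\theta^\circ-\theta^\circ_M)$. Lemma 1 then gives
$$\tfrac\kappa2\|D\|^2-3\delta\|D\|\le3\delta\mu+C\mu^2.$$
Hence $\|D\|\le C(\mu+\delta)\le C\beta$. These constants do not depend on $\beta$, because $K=3$ for all small $\beta$.

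*Expansion of the Scores.* Write $t=\langle D,x\rangle$ and $e(t)=\tanh(h+t)-\tanh h-wt$. The residual of the fit is $y-\tanh(h+t)=\xi-wt-e(t)$.

For the bridge, write $X_{\bar r}=y\tanh\alpha+y\zeta_0$. The first part contributes at most $2\alpha$ to $|\bar s_T|$. The second contributes
$$\mathbb P_n[y\zeta_0\xi]-\langle V_2,D\rangle-\mathbb P_n[y\zeta_0e(t)].$$
The first term is $O_P(n^{-1/2})=o_P(\delta^2)$. The last has mean zero for fixed $D$, and Lemma 6 applies to it. Hence
$$|\bar s_T|\le2\alpha+|\langle V_2,D\rangle|+o_P(1)\eta_T.\tag{10}$$

For the twin, the optimality of $\theta^T$ makes the residual empirically orthogonal to $h+t$. So in $s_T$ we may replace $y'$ by $y'-\lambda(h+t)=z-\lambda t$. This gives
$$s_T=\mathbb P_n[z\xi]-\langle V_1+\lambda V,D\rangle+\mathbb P_n\Phi(t),\qquad\Phi(t)=\lambda t\,(wt+e(t))-ze(t).$$
We claim that $|\Phi'(t)|\le C|t|$. The only term with an unbounded coefficient is $he'(t)$. It equals
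$$\big[(h+t)\operatorname{sech}^2(h+t)-h\operatorname{sech}^2h\big]-t\operatorname{sech}^2(h+t),$$
and $u\mapsto u\operatorname{sech}^2u$ is Lipschitz, which proves the claim.

Next, $e(t)=-wt^2\tanh h+O(|t|^3)$. By (7) and sub-Gaussianity, for fixed $D$,
$$\mathbb E\Phi(t)=Z^{-1}D^\top(\lambda I+H)D+O(\|D\|^3),\qquad H=\mathbb E_0\big[(\tanh h-\lambda h)\tanh h\;xx^\top\big],$$
with an absolute implied constant. Since $\mathbb P_n[z\xi]=O_P(n^{-1/2})$, Lemma 6 yields
$$s_T=-\langle V_1+\lambda V,D\rangle+Z^{-1}D^\top(\lambda I+H)D+O(\|D\|^3)+o_P(1)\eta_T.\tag{11}$$
The scalar factor in $H$ is at most $h^2$ in magnitude, so $\|H\|\le3\beta^2$. We now fix $\beta$ so small that the quadratic and cubic terms in (11) together are at least $\|D\|^2/4$ whenever $\|D\|\le C\beta$.

Fix any constant $A\ge48$ and consider two cases.

*Large Errors: $\|D\|>A\delta$.* By (8) and (11),
$$s_T\ge\tfrac14\|D\|^2-6\delta\|D\|-o_P(1)\eta_T\ge\eta_T/10.$$
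Also $|\langle V_2,D\rangle|\le3\delta\|D\|\le3\eta_T/A$.

*Small Errors: $\|D\|\le A\delta$.* Now $|M|/d\le A^2\delta^2/\beta^2\to0$. By (9), $\|W_M\|=o_P(\delta)$ for $W=V,V_1,V_2$.

Apply Lemma 6 to $\log\cosh(h+t)-\log\cosh h-t\tanh h$, and use $\mathbb E[wxx^\top]=I/Z$. Uniformly over $\|D'\|\le(A+6)\delta$, we obtain
$$\mathcal L(\theta^\circ+D')-\mathcal L(\theta^\circ)=-\langle V,D'\rangle+\frac{\|D'\|^2}{2Z}+o_P(\delta^2).$$
Subject to $D'_M=-\theta^\circ_M$, this quadratic is minimized at $D_0=ZV_T-\theta_M^\circ$, which lies in the stated range. Its value at $D$ exceeds the minimum by $\|D-D_0\|^2/(2Z)$. Since $D$ minimizes the loss under the same constraint, $\|D-D_0\|=o_P(\delta)$. Therefore
$$D=ZV-\theta_M^\circ+o_P(\delta).$$
With (8) and $\|W_M\|=o_P(\delta)$, this gives, up to errors $o_P(\delta^2)$,
$$\langle V,D\rangle=\delta^2,\qquad\langle V_1,D\rangle=\langle V_2,D\rangle=0,\qquad\|D\|^2=Z\delta^2+\mu^2.$$

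The matrix $H$ has diagonal entries $b_d$. Its off-diagonal entries are all equal, and hence are $O(1/d)$. Furthermore,
$$\langle\mathbf 1/\sqrt d,D\rangle=O_P(n^{-1/2})-\mu\sqrt{|M|/d}+o_P(\delta)=o_P(\delta).$$
So $D^\top HD=b_d\|D\|^2+o_P(\delta^2)$. Substituting in (11),
$$s_T=-\lambda\delta^2+(\lambda+b_d)\Big(\delta^2+\frac{\mu^2}Z\Big)+o_P(\delta^2)=b\delta^2+\frac{\lambda+b}Z\mu^2+o_P(\delta^2).\tag{12}$$
Thus omitting leaves can only add to the score of the twin. Since $\eta_T=(Z+1)\delta^2+\mu^2+o_P(\delta^2)$ and $Z\le2$, we get $s_T\ge b\eta_T/4$.

The two cases prove the first claim with $c_1=\min(1/10,b/4)$. They also give $|\langle V_2,D\rangle|\le(3/A+o_P(1))\eta_T$ for every fixed $A\ge48$, so (10) proves the second claim. The third is (12) with $\mu=0$. ∎

**Proof of Lemma 4.** Consider the first copy with arbitrary couplings: $a_j$ on $\{r,j\}$, $a_j'$ on $\{r',j\}$, and $\gamma$ on $\{r,r'\}$. Let $\sigma=yy'$. The variable $y$ is uniform and independent of $(\sigma,yx)$. Given $\sigma=\pm1$, the variables $yx_j$ are independent with means $u_j^\pm=\tanh(a_j\pm a_j')$.

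The family is therefore parametrized by $\psi=(m,u^+,u^-)$, where $m=\mathbb E\sigma$. Summing over the leaves gives
$$\gamma=\Gamma(\psi):=\operatorname{artanh}m+\frac14\sum_j\Big[\log\big(1-(u_j^+)^2\big)-\log\big(1-(u_j^-)^2\big)\Big].$$
The graph without $\{r,r'\}$ is the subfamily $\Gamma=0$. At the true parameter, $u_j^+=\tanh(2\beta/\sqrt d)$, $u^-=0$ and $m\to\tanh\beta^2$.

The unconstrained maximum likelihood estimate $\hat\psi$ consists of the corresponding sample means. Let $n_\pm$ count the samples with $\sigma=\pm1$, so that $n_\pm/n=(1\pm m)/2+o_P(1)$. Given the values of $\sigma$, the coordinates of $\hat u^\pm$ are independent and unbiased. Chebyshev's inequality gives $\|\hat u^\pm-u^\pm\|^2=(1+o_P(1))\,d/n_\pm$. In particular, $\max_j|\hat u_j^\pm|=o_P(1)$.

Expand $\Gamma$ to second order at the truth. The linear term and the term in $m$ are $O_P(n^{-1/2})=o_P(\delta^2)$. The second derivative of $\log(1-u^2)$ tends to $-2$ as $u\to0$. Hence
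$$\Gamma(\hat\psi)=\frac d4\Big(\frac1{n_-}-\frac1{n_+}\Big)+o_P(\delta^2)=\Big(\tfrac12\sinh(2\beta^2)+o_P(1)\Big)\delta^2.$$

The function $\Gamma$ has an absolute Lipschitz constant on the ball $\|\psi\|\le1/2$, and $\|\hat\psi\|\le1/4$ for small $\beta$. So every $\psi$ with $\Gamma(\psi)=0$ satisfies $\|\psi-\hat\psi\|\ge c\delta^2$.

In an exponential family, the log-likelihood per sample at $\psi$ falls short of its maximum by $\mathrm{KL}(\mathbb P_{\hat\psi}\,\|\,\mathbb P_\psi)$. Since $n_\pm\ge n/4$, the chain rule and Pinsker's inequality bound this below by $\|\psi-\hat\psi\|^2/8$. This is at least $c_2\delta^4$. ∎

## Appendix B. Lemma on the Fit over the True Support

**Proof of Lemma 5.** Here $x$ again collects all variables other than $y$. Put $h=\langle\theta^*,x\rangle$, and define $w$, $\xi$ and $e(t)$ from $h$ as in Appendix A. Note that $|e(t)|\le t^2$.

Let $Q=\mathbb E[wxx^\top]$ and $\Delta=\theta^S-\theta^*$. The small-ball argument of Lemma 1, applied to the population, gives $cI\preceq Q\preceq CI$. With suitable constants, each bound below fails with probability at most $p^{-10}$.

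Strong convexity and sub-Gaussian concentration give
$$\|\Delta\|\le\|\nabla_S\mathcal L(\theta^*)\|/\kappa\le C\sqrt{(d+\log p)/n}.$$
Fix a deterministic $u$ with $\|u\|\le C$ and put $z=\langle u,x\rangle$. Then
$$\langle u,\nabla\mathcal L(\theta^S)-Q\Delta\rangle=-\mathbb P_n[z\xi]+\big\langle(\mathbb P_n-\mathbb E)[zwx_S],\Delta\big\rangle+\mathbb P_n\big[z\,e(\langle\Delta,x\rangle)\big].\tag{13}$$

The first term is at most $C\sqrt{\log p/n}$ in magnitude, since $z\xi$ is centered and sub-Gaussian.

For the second term, $zw\langle v,x_S\rangle$ is sub-exponential for unit $v$. Bernstein's inequality on a $1/2$-net gives $\|(\mathbb P_n-\mathbb E)[zwx_S]\|\le C\sqrt{(d+\log p)/n}$. So this term is at most $C(d+\log p)/n$ in magnitude.

The third term is at most $\|\mathbb P_nY\|\,\|\Delta\|^2$ in magnitude, where $Y=|z|x_Sx_S^\top$. The matrix $Y$ has rank at most one and $\|x_S\|^2\le d$, so
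$$e^{Y/d}\preceq I+d^{-1}e^{|z|}x_Sx_S^\top.$$
By (1) and Cauchy–Schwarz, $\|\mathbb Ee^{Y/d}\|\le1+C_1/d$ for a constant $C_1$. The Ahlswede–Winter inequality [1] states that for i.i.d. symmetric matrices $Y_i$ of order at most $d$, and any $a>0$,
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_{i=1}^nY_i\Big)\ge t\Big)\le d\,e^{-at}\,\|\mathbb Ee^{aY_1}\|^n.$$
Take $a=1/d$ and $t=(C_1+1)n$. Then $\|\mathbb P_nY\|\le C_1+1$, except with probability $de^{-n/d}$.

Thus (13) is at most $C(\sqrt{\log p/n}+d/n)$ in magnitude. It remains to choose $u$, extending vectors on $S$ by zero.

- For $j\in S$, take $u=Q_{SS}^{-1}e_j$. Since $\nabla_S\mathcal L(\theta^S)=0$, the left side of (13) is $-\Delta_j$.
- For $j\notin S$, take $u=e_j-Q_{SS}^{-1}Q_{Sj}$. Then $\langle u,Q\Delta\rangle=0$, and the left side is $\nabla_j\mathcal L(\theta^S)$.

Both choices have bounded norm. A union bound over $j$ completes the proof. ∎
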